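# How Much Can Spare Facilities Help k-Facility Relocation? A Pair of Conditional Lower Bounds

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The k-Facility Relocation problem (k-FR) asks for at most $k$ relocations that maximize the *gain*, the reduction in the users' total distance. Wang et al. (CIKM 2021) claim a positive approximation ratio for it. We show that the claim fails, and we study what can be guaranteed when the algorithm may end with $s$ more facilities than it started with. Greedily adding these *spares* and closing nothing gives a ratio of order $s/k$.

On planar road networks, for every fixed $s\ge1$, we prove that the best polynomial-time ratio is $\Theta(s^2/k)$ unless P = NP. On general networks it is $(1+o(1))s/k$. Unless FPT = W[1], the same limits hold for running time $f(k)\,n^{O(1)}$. When $s$ is computable, tends to infinity and is $o(k)$, every constant multiple of $s/k$ is attainable on planar networks in polynomial time. Unless FPT = W[1], no computable multiple tending to infinity is attainable, even in time $f(k)\,n^{O(1)}$. All lower bounds hold for undirected networks with unit lengths and static users of unit weight.

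## CCS CONCEPTS

• **Theory of computation → Facility location and clustering**; *Approximation algorithms analysis*; *W hierarchy*.

## KEYWORDS

Facility Relocation, Hardness of Approximation, Planar Graphs, Resource Augmentation

## 1 INTRODUCTION

A chain of stores that moves some of its branches wants the move to be worth making. The k-FR problem of Wang, Li, Wang and Cui [23] therefore measures a plan by its improvement over the current deployment. Their algorithms FR2FP and FR2FP-ex are claimed to achieve at least a $\frac{k}{|F|}(1-\frac1e)$ fraction of the best improvement, where $F$ is the set of existing facilities.

We will see that no positive fraction can be guaranteed in polynomial time unless P = NP. This changes as soon as the chain can afford one more branch: the best single addition earns at least $1/k$ of the optimal gain. With $s$ spares, greedy placement earns $1-(1-1/k)^s$ of it. That solution never relocates anything, so we ask how much more an algorithm can earn by relocating.

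There are two reasons to hope for much more. Firstly, road networks are nearly planar, and $k$-median has an approximation scheme on planar graphs [6]. Secondly, $k$ is often small, and planar $k$-median can be approximated within $1+\varepsilon$ in time $f(k,\varepsilon)\,n^{O(1)}$ [7]. Hardness of the exact problem does not rule out such a scheme for k-FR with one spare, because the gain from the spare may be far larger than the gap in the reduction.

Write $Q(s)=\lfloor (s+1)^2/4\rfloor$. Our contributions are the following.

- **A basic lower bound (Theorem 5.4).** Unless P = NP, no polynomial-time algorithm on planar networks beats the ratio $(1+\varepsilon)\min\{Q(s),k^{\delta}s\}/k$, for any fixed $\varepsilon,\delta>0$. Since $Q(1)=1$ and $Q(2)=2$, closing nothing is asymptotically optimal with one or two spares.
- **An advanced lower bound (Theorem 5.9).** Unless FPT = W[1], the bound persists for time $f(k)\,n^{O(1)}$ and computable ratios, with $k^\delta$ replaced by any computable function tending to infinity. This is our main result. Its proof encodes a W[1]-hard problem in an undirected planar network in which additional facilities are almost worthless.
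- **A matching solution (Theorem 6.3).** For every fixed $t$, the ratio $\Omega(\min\{1,s\min(s,t)/k\})$ is attainable in polynomial time on every proper minor-closed class of networks, directed or not. Together with Theorem 5.10 on general networks, this classifies all minor-closed classes for fixed $s$, up to constant factors and under the same assumptions.

Section 2 reviews earlier work. Sections 3 and 4 give the tools and definitions. Section 5 proves the lower bounds, and Section 6 gives the algorithm. Section 7 shows where FR2FP fails, and Section 8 concludes.

## 2 RELATED WORK

**Facility relocation.** Single relocations were studied in the plane by Qi et al. [20] and on road networks in [24]. Wang et al. [23] consider $k>1$. We know of no earlier valid ratio for the gain with a few spares beyond the one implied by the greedy analysis of [18], and of no earlier lower bound in that setting.

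**Approximating the final cost.** Minimizing the cost after relocation is closely related to red-blue median [13], which has a $(5+\varepsilon)$-approximation in metrics [11]. Fichtenberger et al. [10] give a constant-factor algorithm for the best solution within a given number of swaps. These results, like the planar schemes [6, 7], allow an error proportional to the cost, and that error may exceed the entire gain.

**Parameterized lower bounds.** Grid Tiling with $\le$ [16, 8] underlies exact lower bounds for planar $k$-center [9] and for Euclidean $k$-median with penalties [5]. Those reductions encode a choice in a small displacement of a facility. We use the same source problem, but encode a choice in which users can reach a facility. We also use iterative compression [21] and reweighting by potentials [15]. We do not assume the Exponential Time Hypothesis, whose refutation was announced in [19].

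**Exchange arguments.** Cutting an exchange graph along separators is due to Mustafa and Ray [17] and Chan and Har-Peled [3], and was applied to planar $k$-median in [6]. Chaplick et al. [4] balance the two solutions within each piece. We need a piece of size $r$ to have surplus $O(\sqrt r)$, which we obtain by two-colour bisection in the manner of Bhatt and Leighton [2].

## 3 PRELIMINARIES

### 3.1 Networks and Users

A *network* is a strongly connected digraph with positive integer lengths and shortest-path distance $d$. It is *undirected* if every arc has a reverse arc of the same length. Planarity and minors refer to the underlying undirected graph. Each user $u$ sits at a vertex and has a weight $w(u)>0$. The cost of a set $H$ of open sites is
$$D(H)=\sum_u w(u)\,d(u,H),\qquad d(u,H)=\min_{h\in H}d(u,h).$$
This includes the moving users of [23], whose reference locations act as users weighted by their probabilities. We write $n$ for the input size.

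### 3.2 Known Results

An *FPT algorithm* runs in time $f(k)\,n^{O(1)}$ for a computable $f$. All algorithms here are deterministic. We use the following results.

**Fact 3.1** [12]. *Minimum Vertex Cover is NP-hard on planar graphs.*

In *Grid Tiling with $\le$*, we are given nonempty sets $T_{ij}\subseteq[N]^2$ for $i,j\in[m]$. A *tiling* chooses $(x_{ij},y_{ij})\in T_{ij}$ so that $x_{ij}\le x_{i+1,j}$ and $y_{ij}\le y_{i,j+1}$ wherever these are defined.

**Fact 3.2** [16; 8, Section 14.4]. *Deciding whether a tiling exists is W[1]-hard with parameter $m$.*

**Fact 3.3** [1]. *In a proper minor-closed class, every $z$-vertex graph has $O(\sqrt z)$ vertices whose removal leaves two mutually nonadjacent parts of at most $2z/3$ vertices each.*

## 4 PROBLEM DEFINITION

The existing facilities $F$ and the candidates $C$ are disjoint vertex sets. Their members are called *sites*.

**Definition 4.1.** A *plan* $\langle A,B\rangle$ closes $A\subseteq F$ and opens $B\subseteq C$. Its *size* is $|A|+|B|$, its *surplus* is $|B|-|A|$, and its *gain* is
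$$\Delta\langle A,B\rangle=D(F)-D((F\setminus A)\cup B).$$
$\mathrm{OPT}_k$ is the largest gain of a plan with $|A|=|B|\le k$.

This is the optimum of [23, Definition 5.5].

**Definition 4.2.** Let $s=s(k)$ be an integer with $0\le s\le k$. An algorithm has *ratio $\rho(k)\le 1$ with $s$ spares* if it always returns a plan with $|B|\le k$, surplus at most $s$, and gain at least $\rho(k)\,\mathrm{OPT}_k$.

Our lower bounds hold even if the algorithm may ignore the condition $|B|\le k$.

**Lemma 4.3.** *Opening $s$ candidates greedily has ratio $1-(1-1/k)^s\ge s/(2k)$.*

*Proof.* The function $B\mapsto\Delta\langle\emptyset,B\rangle$ is nondecreasing, submodular and zero at $\emptyset$. It is at least $\mathrm{OPT}_k$ on some set of at most $k$ candidates. As in [18], each greedy step therefore removes at least a $1/k$ fraction of the remaining gap to $\mathrm{OPT}_k$. □

## 5 LOWER BOUNDS FOR k-FR

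Our instances have two kinds of parts. A *lock* releases one facility to an algorithm that can improve a solution of a hard covering problem. A *district* turns $j$ additional facilities into gain of order at most $j^2$. The optimum obtains many facilities from the locks, while an efficient algorithm has only its $s$ spares.

### 5.1 A Basic Lower Bound

#### 5.1.1 Locks and districts

A *cover system* is a finite set $S$ with an upward-closed family of nonempty subsets, called *covers*.

**Definition 5.1.** An *$(\eta,\Gamma)$-lock* for a cover system is an undirected planar graph, possibly disconnected, with site set $S$ and with positive integer lengths and user weights. For some number $D_0$ and every $H\subseteq S$, it must satisfy
$$D_0\le D(H)\le D_0+\eta\ \text{ if $H$ is a cover},\qquad D(H)\ge D_0+\Gamma\ \text{ otherwise}.$$
A user that cannot reach $H$ has infinite cost.

**Example 1.** *Take a planar graph with at least one edge, and let its vertices be the sites. Replace each edge by two unit edges, with a user of weight $\Gamma$ between them. This is a $(0,\Gamma)$-lock for the vertex covers of the graph.*

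A *district* of side $a\ge2$, reward $W$ and penalty $\Gamma$ is the following planar network.

- There is a candidate at each point of $[a]^2$, and an existing facility at the centre of each of the $(a-1)^2$ unit squares.
- Each centre is joined to each of its four corners by a path of two unit edges. The middle vertex holds a *guard*, a user of weight $\Gamma$.
- Each candidate has an edge of length 1 to its own *customer*, a user of weight $W$. The customer has an edge of length 2 to its own existing facility, called an *anchor*. A user of weight $\Gamma$ sits on the anchor.

A plan is *proper* in a district if it closes no anchor there and opens all four corners of every centre that it closes.

**Lemma 5.2.** *(i) A plan that opens $b$ candidates in a district gains at most $Wb$ there, and at most $Wb-\Gamma$ if it is not proper. Opening all candidates and closing all centres has gain $Wa^2$ and surplus $2a-1$.*

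*(ii) Suppose that a plan is proper in each of several districts, opens $b$ candidates in them, and has total surplus $j$ in them. Then $j\ge0$ and $b\le\min\{Q(j),aj\}$.*

*Proof.* (i) A customer travels distance 1 if its candidate is open. Otherwise it travels at least its initial distance 2. Guards and users on anchors start at their smallest possible distance. An improper plan increases this distance for one of them, and a proper plan for none.

(ii) Split the opened points into connected components under grid adjacency. Consider a component with $v$ points that meets $\alpha$ rows and $\beta$ columns and contains all four corners of $q$ squares. It has at most $v-\alpha$ horizontal and $v-\beta$ vertical grid edges. Each of the $q$ squares is a bounded face, so Euler's formula gives $q\le v-\alpha-\beta+1$. Put $j'=v-q\ge\alpha+\beta-1\ge1$. Then
$$v\le\alpha\beta\le\min\{Q(j'),aj'\}.$$
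This is the familiar perimeter bound for polyominoes [14].

By properness, the numbers $j'$ sum to at most $j$. Since $Q(j)=\sum_{i=1}^j\lceil i/2\rceil$ is nondecreasing and superadditive, the claim follows. □

#### 5.1.2 Instance design

We are given an $(\eta,\Gamma)$-lock, a cover $H_0$ of size $\kappa$, and positive integers $a,k,W$ with $a\ge 2$ and
$$\Gamma>k(W+\eta).\tag{1}$$
Let $p=\lfloor k/(a^2+2a\kappa)\rfloor$. Take the disjoint union of $p$ districts and $p(2a-1)\le k$ copies of the lock. In each copy, the existing facilities are $H_0$ and the candidates are $S\setminus H_0$.

Join the connected components in a tree-like way, using edges longer than both $D(F)$ and the sum of all previous lengths. This preserves planarity. A plan that leaves every user an open site in its own component keeps its gain, and every other plan has negative gain.

Finally, subdivide all edges into unit edges, and replace each user of weight $w$ by $w$ users of weight 1. The resulting size is polynomial in $k$, $W$, $\Gamma$ and the size of the lock written in unary.

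**Lemma 5.3.** *(i) If $H_0$ is not a minimum cover, then $\mathrm{OPT}_k\ge Wpa^2-k\eta$.*

*(ii) If a plan has surplus at most $s$ and gain greater than $W\min\{Q(s),as\}+k\eta$, then its open sites in some lock form a cover smaller than $H_0$.*

*Proof.* (i) By upward closure there is a cover of size $\kappa-1$. Switch to it in every lock, and open all candidates and close all centres in every district. The surplus is zero, at most $pa^2+p(2a-1)\kappa\le k$ candidates are opened, and each lock loses at most $\eta$.

(ii) Each lock gains at most $\eta$ and each district at most $Wa^2$. These bounds sum to at most $k(W+\eta)$. A non-cover in a lock, or an improper district, lowers the corresponding bound by $\Gamma$. The gain is positive, so by (1) neither occurs.

If every lock kept at least $\kappa$ open sites, the districts would have total surplus at most $s$. Lemma 5.2 would then bound the gain by $W\min\{Q(s),as\}+k\eta$. □

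#### 5.1.3 Theoretical study

For a rational $\varepsilon>0$, we use parameters satisfying
$$\theta=\frac{\varepsilon}{4(1+\varepsilon)},\qquad a=\lceil2\kappa/\theta\rceil,\qquad k\ge a^2/\theta.\tag{2}$$
They give
$$(1+\varepsilon)(1-4\theta)=1,\qquad pa^2\ge(1-\theta)k-a^2\ge(1-2\theta)k.\tag{3}$$

**Theorem 5.4.** *Fix $\varepsilon,\delta>0$ and $s=s(k)$. Unless P = NP, no polynomial-time algorithm with $s$ spares has a ratio satisfying*
$$\rho(k)>(1+\varepsilon)\,\frac{\min\{Q(s),\,k^\delta s\}}{k}\quad\text{for all large }k,$$
*even on undirected planar networks with unit lengths and unit weights.*

*Proof.* We may take $\varepsilon$ and $\delta$ rational. Let $H_0$ be a vertex cover of a planar graph. Use Example 1 with $\eta=0$, $W=1$ and $\Gamma=k+1$. Choose a sufficiently large $k$, polynomial in $\kappa$, that satisfies (2) and $k^\delta\ge a$.

If $H_0$ is not minimum, then by Lemma 5.3(i) and (3) the algorithm returns gain at least
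$$\rho(k)(1-2\theta)k>\min\{Q(s),as\}.$$
Lemma 5.3(ii) extracts a smaller vertex cover. Start with the whole vertex set and repeat until no smaller cover is returned. This finds a minimum vertex cover in polynomial time, so Fact 3.1 gives P = NP. □

For $s=0$, the proof uses only that the returned gain is positive. Thus, unless P = NP, no polynomial-time algorithm without spares finds an improving plan whenever one exists.

### 5.2 An Advanced Lower Bound

Vertex Cover is fixed-parameter tractable, so Example 1 says nothing about FPT algorithms. We now build locks for a W[1]-hard cover system. We first use one-way roads and three classes of users, and then simulate both features by lengths and weights.

**Definition 5.5.** A *graded network* is a planar acyclic digraph whose arcs have grades in $\{0,1,2\}$. Some sinks are *sites*. Some sources are *demands*, and each demand also has a grade. A demand of grade $g$ *reaches* a site if a directed path of arcs of grade at most $g$ leads to it. A set of sites is a *cover* if every demand reaches one of its members.

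#### 5.2.1 Gadget design

A gadget is drawn in a disc and has sites $\sigma_1,\dots,\sigma_\nu$. A *port of grade $g$ and value $v$*, where $v:[\nu]\to\mathbb Z$, is a directed path of grade-0 arcs with the following properties.

- It runs counterclockwise along the boundary of the disc.
- Its $\nu$ vertices correspond to the sites, in an order along which $v$ is nondecreasing.
- From each of its vertices, arcs of grade at most $g$ lead to exactly the sites corresponding to that vertex and the later ones.

A **relay** has its sites in a column, numbered from top to bottom. A path runs down on their left and another runs up on their right. Each path has one vertex beside each site, with an arc to that site. All arcs have grade 0. The two paths are ports of every grade, with values $r\mapsto r$ on the left and $r\mapsto-r$ on the right.

A **switch** is built for an arbitrary function $\varphi:[\nu]\to\mathbb Z$. Choose a permutation $\pi$ such that $\varphi(r)>\varphi(r')$ implies $\pi(r)<\pi(r')$. Use grid coordinates $(r,c)$, with rows numbered downwards and columns rightwards, and put $\sigma_r=(r,\pi(r))$. For each $r\in[\nu]$, draw three straight paths of unit steps ending at $\sigma_r$:

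- rightwards from $(r,0)$, with grade 2;
- downwards from $(0,\pi(r))$, with grade 1;
- leftwards from $(r,\nu+1)$, with grade 0.

Paths share a vertex wherever they meet, so the drawing is planar. Join the starting vertices by three paths of grade 0: down the left side, leftwards along the top, and up the right side.

```
        •  ←  •  ←  •
        ↓     ↓     ↓
  •  ⇒  •  ⇒  σ1 ←  •  ←  •
  ↓     ↓           ↓     ↑
  •  ⇒  •  ⇒  •  ⇒  σ2 ←  •
  ↓     ↓                 ↑
  •  ⇒  σ3 ←  •  ←  •  ←  •
```
**Figure 1: A switch with $\pi=(2,3,1)$. Double arrows have grade 2.**

**Lemma 5.6.** *A switch is acyclic and its sites are sinks. Its left, top and right paths are ports of grades $2,1,0$ and values $r,\ \varphi(r),\ -r$, respectively.*

*Proof.* No arc enters a boundary path from outside that path. In the interior, vertical arcs point down and horizontal arcs point towards the site of their row. Hence there is no cycle. All paths in row $r$ or column $\pi(r)$ end at $\sigma_r$, so it is a sink.

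From a boundary vertex we can follow the boundary path and then a straight path, so all required sites are reached. No others are reached, for the following reasons.

- A path from the left side never moves up.
- A path from the top with grades at most 1 never moves right.
- A path from the right side with grade 0 moves up that side and then stays in one row. □

A **link** joins ports $P,P'$ of two different gadgets. The ports must have a common grade $g$, and values $v,v'$ in some range $[-R,R]$. For each integer $z\in[-R,R+1]$, add a demand of grade $g$. Give it a grade-0 arc to the first vertex of $P$ with value at least $z$, and one to the first vertex of $P'$ with value at least $1-z$. Omit an arc if its target does not exist.

As $z$ grows, the targets move counterclockwise on one disc and clockwise on the other. Hence the link can be drawn without crossings in a band between the discs.

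Suppose that site $r$ is chosen in the first gadget and site $r'$ in the second. Demand $z$ is served exactly when $v(r)\ge z$ or $v'(r')\ge1-z$. Therefore
$$\text{all demands of the link are served}\iff v(r)+v'(r')\ge0.\tag{4}$$
For the forward implication, take $z=v(r)+1$. The converse is immediate.

#### 5.2.2 Theoretical study

**Lemma 5.7.** *Given an instance of Grid Tiling with $\le$, we can in polynomial time either conclude that it has no tiling, or construct a graded network and a cover of size at most $20m^2$. In the latter case, a minimum cover has size $8m^2$ if and only if a tiling exists.*

*Proof.* For a cell $(i,j)$, list $T_{ij}$ as $(x(r),y(r))$ for $r\in[\nu]$. Arrange four switches and four relays, each with $\nu$ sites, alternately around a circle. Rotate them so that their tops face outwards and the switches face the four grid directions.

Link the right port of each gadget to the left port of the next one clockwise. The link has grade 0 from a switch to a relay, and grade 2 from a relay to a switch.

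The switches facing cells $(i+1,j)$, $(i-1,j)$, $(i,j+1)$ and $(i,j-1)$ use $\varphi=-x,\ x,\ -y,\ y$, respectively. Link the facing top ports of adjacent cells with grade 1. All links use $R=N^2$. Finally, give each gadget a demand of grade 2 with one grade-0 arc to the first vertex of its left port.

The result is planar. It is acyclic because the gadgets are acyclic and are joined only through sources.

The last demands force every cover to contain a site in each of the $8m^2$ gadgets. Consider a set with exactly one site in each. By (4), the links around a circle are served exactly when the chosen indices are cyclically nondecreasing, that is, all equal. The circle then selects one element of $T_{ij}$. By (4) again, the links between cells are served exactly when these elements form a tiling.

If some demand has no outgoing arc, there is no cover and hence no tiling. Otherwise, the sites corresponding to the last vertices of the $20m^2$ ports form a cover. □

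**Lemma 5.8.** *Let a graded network have $n_0$ vertices, let $\Lambda$ be a positive integer, and put $K=\Lambda n_0^2$ and $\eta=n_0^2K^2$. Its covers have an $(\eta,\Lambda\eta)$-lock that can be written in unary in time polynomial in $n_0$ and $\Lambda$.*

*Proof.* Let $h(v)$ be the number of arcs on a longest directed path starting at $v$. Sites have $h=0$, and $h$ drops by at least 1 along every arc. Replace each arc $v\to v'$ of grade $g$ by an undirected edge of length
$$K^3\bigl(h(v)-h(v')\bigr)+K^g,$$
and call $K^g$ its *toll*. A demand of grade $g$ becomes a user of weight $K^{2-g}$. Put $D_0=\sum_u w(u)K^3h(u)$.

Consider any path from a user $u$ of grade $g$ to a site. By telescoping, its length is $K^3h(u)$ plus an *excess*. The excess consists of all tolls on the path, plus at least $2K^3$ for each arc traversed backwards.

If $u$ reaches the site in the graded network, some path has excess at most $n_0K^g$, and so weighted excess at most $n_0K^2$. Otherwise, every path traverses an arc backwards or uses an arc of grade greater than $g$. Its excess is then at least $K^{g+1}$, and its weighted excess is at least $K^3$.

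All excesses are nonnegative and there are at most $n_0$ users. Hence a cover costs between $D_0$ and $D_0+\eta$, and a non-cover costs at least $D_0+K^3=D_0+\Lambda\eta$. □

**Theorem 5.9.** *Fix $\varepsilon>0$, $s=s(k)$, and a computable function $t(k)\to\infty$. Unless FPT = W[1], no FPT algorithm with $s$ spares has a computable ratio satisfying*
$$\rho(k)>(1+\varepsilon)\,\frac{\min\{Q(s),\,t(k)\,s\}}{k}\quad\text{for all large }k,$$
*even on undirected planar networks with unit lengths and unit weights.*

*Proof.* Take the graded network of Lemma 5.7 and a cover $H_0$ of size $\kappa\le20m^2$. With $\varepsilon$ rational, choose a sufficiently large $k$ that satisfies (2) and $t(k)\ge a$. Write $\rho=\rho(k)$, and choose an integer $\lambda\ge1/(\theta\rho)$. Both $k$ and $\lambda$ can be computed from $\kappa$.

Apply Lemma 5.8 with $\Lambda=k(\lambda+2)$, and set $W=\lambda\eta$ and $\Gamma=\Lambda\eta$. Then (1) holds, and $\eta\le\theta\rho W$. The instance of Section 5.1.2 has size $f'(m)\,n_0^{O(1)}$ for a computable $f'$.

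Suppose that $H_0$ is not minimum. Lemma 5.3(i) and (3) give $\mathrm{OPT}_k\ge(1-3\theta)Wk$. The algorithm therefore returns gain at least
$$(1-3\theta)\rho Wk=\frac{\rho Wk}{1+\varepsilon}+\theta\rho Wk>W\min\{Q(s),as\}+k\eta.$$
Lemma 5.3(ii) yields a smaller cover.

After at most $20m^2$ repetitions we hold a minimum cover, whose size decides whether a tiling exists. This is an FPT algorithm with parameter $m$, so Fact 3.2 gives FPT = W[1]. □

### 5.3 General Networks

Without planarity, Lemma 4.3 is asymptotically optimal for every computable $s=o(k)$, unless FPT = W[1].

**Theorem 5.10.** *Fix $\varepsilon>0$ and a computable $s=o(k)$. Unless FPT = W[1], no FPT algorithm with $s$ spares has a computable ratio with $\rho(k)>(1+\varepsilon)s/k$ for all large $k$, even on undirected networks with unit lengths and unit weights. For constant $s$, no polynomial-time algorithm has such a ratio unless P = NP.*

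*Proof.* Choose $k$ so large that $j=\lfloor\theta k/\kappa\rfloor>s(k)$, and put $b=k-j\kappa\ge(1-\theta)k$. Use $j$ locks and one modified district. This district has $b$ candidates and $b-j$ centres, with a guard between every centre and every candidate. Customers and anchors are as before.

If $H_0$ is not minimum, the locks release $j$ facilities and the whole district can be relocated. At most $b+j\kappa=k$ candidates are opened, so $\mathrm{OPT}_k\ge Wb-k\eta$.

A plan of positive gain that closes a centre must open all $b$ candidates and keep all anchors. Its surplus in the district is then at least $j>s$. Hence a plan with $s$ spares that exhibits no smaller cover gains at most $Ws+k\eta$.

These two bounds replace Lemma 5.3 in the proofs of Theorems 5.4 and 5.9. For constant $s$, we can take $k=O(\kappa)$. □

## 6 A MATCHING SOLUTION

Fix a proper minor-closed class $\mathcal G$ that contains the underlying graph of the network. A *move* from a set $H$ of open sites closes $A\subseteq H$ and opens $B\subseteq(F\cup C)\setminus H$. Its size, surplus and gain are defined as for plans, with $H$ in place of $F$.

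### 6.1 Shrinking a Move

**Lemma 6.1.** *There is a constant $\gamma\ge1$, depending only on $\mathcal G$, with the following property. For every move of size $z$, surplus $j$ and gain $\Delta\ge0$, there is a move from the same set with size at most $z/2+\gamma\sqrt z$, surplus at most $j/2+\gamma\sqrt z$, and gain at least $\Delta/2$.*

*Proof.* Let the move be $\langle A,B\rangle$, with $z\ge1$. Assign each vertex $v$ to its nearest site $nn(v)$ in $H\cup B$, breaking ties by a fixed order. Every vertex on a shortest path from $v$ to $nn(v)$ is assigned to the same site. Contracting the classes therefore gives a graph $J\in\mathcal G$ on $H\cup B$.

*Balls are connected.* For a user $u$ and a radius $x$, let $Z=\{h\in H\cup B:d(u,h)\le x\}$. If $v$ lies on a shortest path from $u$ to some $h\in Z$, then
$$d(u,nn(v))\le d(u,v)+d(v,h)\le x.$$
So this path maps to a walk in $J[Z]$ from $nn(u)$ to $h$. Thus $J[Z]$ is connected whenever $Z$ is nonempty.

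*Splitting the move.* Order $A\cup B$ recursively by Fact 3.3, applied to $J[A\cup B]$, putting the separator first and then the two parts. In every prefix, only $O(\sqrt z)$ vertices have a neighbour later than the prefix.

Slide a window of $\lfloor z/2\rfloor$ vertices along this order. The first and last windows together contain $|B|$ or $|B|-1$ members of $B$, and each step changes the count by at most 1. So some window $U_1$ contains $|B|/2$ members of $B$, up to an error of at most 1. Let $U_2$ be its complement in $A\cup B$. A set $X$ of $O(\sqrt z)$ vertices meets all edges between $U_1$ and $U_2$. Put
$$A_i=(A\cap U_i)\setminus X,\qquad B_i=B\cap(U_i\cup X)\qquad(i=1,2).$$
Both moves $\langle A_i,B_i\rangle$ have the required size and surplus. Moreover $A_1\cap A_2=\emptyset$, $B_1\cup B_2=B$, and no edge joins $A_i$ to $B\setminus B_i$.

*Comparing gains.* If a move leads from $H$ to $H'\subseteq H\cup B$, then
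$$d(u,H)-d(u,H')=\int_0^\infty\bigl(\mathbf 1[Z\cap H'\ne\emptyset]-\mathbf 1[Z\cap H\ne\emptyset]\bigr)\,dx.$$
Let $I,I_1,I_2$ be the integrands for the original move and the two new moves. We claim that $I\le I_1+I_2$.

If $Z\cap H=\emptyset$, this follows from $B=B_1\cup B_2$. Otherwise all three integrands lie in $\{0,-1\}$. Suppose that $I_i=-1$. Then $Z$ meets $A_i$ and is contained in $A_i\cup(B\setminus B_i)$. Connectivity forces $Z\subseteq A_i$, so $I=-1$ and $I_{3-i}=0$. This proves the claim.

Integrating and summing over users shows that the two gains add up to at least $\Delta$. Take the better move. □

**Lemma 6.2.** *Let $16\gamma^2\le r\le z$. If some move has size at most $z$, surplus at most 0 and gain $\Delta\ge0$, then some move from the same set has size at most $r$, surplus in $[0,5\gamma\sqrt r]$, and gain at least $\Delta r/(100z)$.*

*Proof.* Put $z_0=z$ and $z_{i+1}=z_i/2+\gamma\sqrt{z_i}$, and stop at the first index $\ell$ with $z_\ell\le r$. For $i<\ell$ we have $z_i>16\gamma^2$, and hence $z_{i+1}\le3z_i/4$. Also $z_\ell\ge r/2$.

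Apply Lemma 6.1 repeatedly. After $i$ steps the size is at most $z_i$. The surplus is at most $5\gamma\sqrt{z_i}$, by induction, because $5/2+1\le5/\sqrt2$. Furthermore,
$$\frac{2^\ell z_\ell}{z}=\prod_{i<\ell}\Bigl(1+\frac{2\gamma}{\sqrt{z_i}}\Bigr)\le\exp\Bigl(\tfrac12\sum_{i\ge0}(3/4)^{i/2}\Bigr)<50.$$
So the final gain is at least $2^{-\ell}\Delta\ge\Delta r/(100z)$. If the surplus is negative, cancel closings until it is zero. This cannot lower the gain. □

### 6.2 Algorithm Design

> **Algorithm 1: Relocation with $s$ spares and effort $t$**
>
> 1. Let $\tau=\min\{s,t\}$ and $r=\min\{k,(\tau/(5\gamma))^2\}$.
> 2. If $r<16\gamma^2$, return the greedy plan of Lemma 4.3.
> 3. Let $H=F$ and $L=\min\{\lfloor s/\tau\rfloor,\lfloor k/r\rfloor\}$.
> 4. Repeat $L$ times: apply to $H$ the best move of size at most $r$ and surplus in $[0,\tau]$.
> 5. Return $\langle F\setminus H,\ H\cap C\rangle$.

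**Theorem 6.3.** *For $1\le s\le k$ and every integer $t\ge1$, Algorithm 1 runs in time $n^{O(t^2)}$ and has ratio $\Omega(\min\{1,s\min(s,t)/k\})$ with $s$ spares on directed networks from $\mathcal G$. The implied constant depends only on $\mathcal G$.*

*Proof.* If the algorithm stops in Line 2, then $\tau<20\gamma^2$, because $\tau\le k$. Lemma 4.3 then suffices.

Otherwise, the plan opens at most $Lr\le k$ candidates and has surplus at most $L\tau\le s$. Each move is found by enumeration, and $r\le t^2$.

Let $H^*$ be the result of an optimal plan. Throughout the algorithm, the move from $H$ to $H^*$ has surplus at most 0 and size at most $3k$. By Lemma 6.2, while $D(H)-D(H^*)$ is positive, each round removes at least an $r/(300k)$ fraction of it. No round increases the cost, since the empty move is allowed. The ratio is thus at least $1-e^{-Lr/(300k)}$, and
$$Lr\ge\tfrac12\min\{sr/\tau,\ k\}\ge\tfrac12\min\{s\tau/(25\gamma^2),\ k\}.\qquad\square$$

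**Corollary 1.** *Assume P ≠ NP, and fix $s\ge1$ and a minor-closed class of networks. As $k\to\infty$, the best polynomial-time ratio with $s$ spares is as follows. If FPT ≠ W[1], the table also holds for FPT algorithms with computable ratios.*

| Class | Best ratio |
|---|---|
| excludes some planar graph | $1$ |
| contains all planar graphs, but not all graphs | $\Theta(s^2/k)$, with constants independent of $s$ |
| all graphs | $(1+o(1))\,s/k$ |

*Proof.* The second row follows from Theorems 5.4 and 5.9, and from Theorem 6.3 with $t=s$. The third follows from Lemma 4.3 and Theorem 5.10.

A class in the first row has bounded treewidth [22], and the usual dynamic program solves k-FR exactly. Label every vertex with a site. If a vertex differs from its label, require its successor on a fixed shortest path to that site to have the same label. The open sites are the vertices that label themselves. Then every label is open, and nearest-site labelings with consistent tie-breaking are feasible. All constraints lie on edges. A cheapest labeling with $|F|$ open sites, at most $k$ of them candidates, is therefore found in polynomial time over a tree decomposition. □

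**Corollary 2.** *Let $s(k)\to\infty$ be computable with $s=o(k)$, and consider planar networks. For every constant $\mu$, the ratio $\mu s/k$ is attainable in polynomial time for all large $k$. Unless FPT = W[1], no FPT algorithm attains the ratio $\mu(k)s/k$ for a computable $\mu(k)\to\infty$. In particular, none attains a constant ratio.*

*Proof.* Apply Theorem 6.3 with a large constant $t$, and Theorem 5.9 with $\varepsilon=1$ and $t=\mu/3$. □

## 7 A CLOSER STUDY OF FR2FP IN [23]

Theorem 5.4 with $s=0$ conflicts with [23, Theorem 5.10] unless P = NP. The latter theorem is in fact false. Its proof applies the bound of [18] to $\omega(H)=D(F)-D(H)$, with the greedy algorithm started from the empty set. That bound requires $\omega(\emptyset)\ge0$, which does not hold.

**Example 2.** *Take the tree with edges $c_1f_1$, $c_1f_2$ and $c_2f_3$ of length 1, and $c_1c_2$ of length 3. Let $F=\{f_1,f_2,f_3\}$, $C=\{c_1,c_2\}$ and $k=1$. Put one user at each of $f_1$, $f_2$ and $c_2$. Then $D(F)=1$, and moving $f_3$ to $c_2$ has gain 1.*

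*FR2FP selects $c_1$, then $f_3$, and then $f_1$ (or symmetrically $f_2$), with successive costs 5, 3 and 2. The exchanges available to FR2FP-ex are $c_1\to c_2$, $f_1\to f_2$ and $f_3\to f_2$. They lead to costs 2, 2 and 3, so none is made. Both algorithms return gain $-1$.*

## 8 CONCLUSION

Unless P = NP, a polynomial-time guarantee on the relocation gain needs spare facilities. For fixed $s$, the best ratio is then of order $s^2/k$ on planar networks and $s/k$ in general. Unless FPT = W[1], an arbitrary computable dependence of the running time on $k$ does not change this.

On planar networks we have determined the leading constant only for $s=1$ and $s=2$. We do not know whether the constant $1/4$ in $Q(s)$ is asymptotically optimal, or whether Theorem 5.9 holds for Euclidean distances in the plane.
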